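# On gradient sampling beyond Clarke stationarity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonsmooth optimization; Gradient sampling; Mordukhovich stationarity; Semialgebraic functions

**Abstract.** Gürbüzbalaban and Overton suggested that methods based on sampling gradients may be unable to guarantee more than Clarke stationarity. We show that, for the gradient sampling algorithm, this depends on the line search. Let the objective be locally Lipschitz and semialgebraic, or definable, with a bounded initial level set. Let the stationarity tolerance be reduced at least as fast as the sampling radius. Suppose that the line search either takes Armijo–Wolfe steps no shorter than the backtracking step, or backtracks from a random first trial. Then, almost surely, every cluster point at which the gradients satisfy a density condition excluding cusps is Mordukhovich stationary. A version that omits the gradient at the current iterate needs no density condition. For piecewise linear objectives, all three versions converge almost surely and R-linearly to a local minimizer. In contrast, with backtracking from a fixed first trial, we give an example where an open set of starting points leads with positive probability to a limit that is not Mordukhovich stationary.

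## 1. Introduction

Nesterov's piecewise linear Chebyshev–Rosenbrock function on $\mathbf R^n$ is

$$f_N(x)=\frac14|x_1-1|+\sum_{i=1}^{n-1}\bigl|x_{i+1}-2|x_i|+1\bigr|. \tag{1}$$

Gürbüzbalaban and Overton [1] proved that it has $2^{n-1}$ Clarke stationary points. Only one of them, the minimizer $x^*=[1,\dots,1]^T$, is Mordukhovich stationary. They observed that several algorithms, gradient sampling among them, stop near the other points, and asked whether those points attract the iterates in exact arithmetic. They also raised a general concern: a method built on sampled gradients may be unable to guarantee anything stronger than Clarke stationarity.

We address this concern for the gradient sampling algorithm of Burke, Lewis and Overton [2]. The algorithm evaluates the gradient at the current iterate and at a few random points nearby. It then finds the shortest vector $g$ in the convex hull of these gradients and searches along $-g$. The convex hull approximates the Clarke subdifferential, and the convergence theorems [2–5] accordingly give Clarke stationarity. We show that the same directions can deliver more.

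Our standing assumptions are that the objective is locally Lipschitz and definable, that its initial level set is bounded, and that the stationarity tolerance is reduced at least as fast as the sampling radius. Any fixed number $m\ge n+1$ of samples is allowed. The following statements hold with probability one.

* Suppose that the line search takes Armijo–Wolfe steps no shorter than the backtracking step, or that it backtracks from a random first trial. Then every cluster point at which the function has *thick gradients* is Mordukhovich stationary (Theorem 1). This condition holds for piecewise smooth functions whose pieces have no cusps.
* If the gradient at the current iterate is left out of the convex hull, then backtracking with a cutoff suffices and thickness is not needed (Theorem 1).
* If the function is piecewise linear, then each of these versions converges R-linearly to a local minimizer (Theorem 2).

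No Clarke regularity or genericity is assumed, and no noise is added to the directions. Examples show that the first statement fails for backtracking from a fixed first trial, and that it fails without thickness. They also show that Mordukhovich stationarity cannot in general be replaced by the absence of descent directions.

Guarantees beyond Clarke stationarity are known for methods that use a representation of the objective, such as a structured difference of convex functions [6] or an abs-normal form [7]. For the randomly perturbed subgradient method, Davis, Drusvyatskiy and Jiang [8] proved generic convergence to local minimizers under Clarke regularity. Without regularity, that method can be attracted to nonminimizing points when the noise is bounded [9,10], while Gaussian noise avoids the so-called sharply repulsive points [10]. The BFGS method can miss even Clarke stationarity [11]. Local linear decrease of gradient sampling has been studied for maxima of smooth functions [12].

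The ingredients of our versions are largely familiar. Armijo–Wolfe searches for nonsmooth functions are analyzed in [13] and combined with sampling in [14]. Using the line search to obtain a substantially different gradient is an idea found in Wolfe's work [15]. Limited line searches and hulls formed from samples alone appear in Kiwiel's work [3,16].

The proof has three parts. First, the remaining decrease in the objective is at most a constant times the sampling radius, so a bounded number of favorable steps would exceed it. Second, suitable sampled gradients aim the search direction into a cone of descent, unless the current gradient is in the way. Third, the Wolfe condition changes the current gradient until it is no longer in the way. Section 2 gives the details and Section 3 the examples.

## 2. Main results

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $B=B(0,1)$.

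**Definition 1** (*Stationarity*). Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz. The Clarke subdifferential $\partial^Cf(x)$ is the convex hull of the limits of $\nabla f(y)$ as $y\to x$, where any null set of points $y$ may be ignored [17]. A vector $v$ is a *regular subgradient* at $x$ if $f(y)\ge f(x)+\langle v,y-x\rangle+o(|y-x|)$. The point $x$ is *Clarke stationary* if $0\in\partial^Cf(x)$. It is *Mordukhovich stationary* if there are regular subgradients $v_j\to0$ at points $y_j\to x$.

"Definable" refers to a fixed o-minimal structure on the real field, and may be read as "semialgebraic". We use the following standard facts [18].

* A definable function on $(0,1)$ is $C^1$ and monotone near $0$, and its derivative there is definable.
* In a definable family of continuous functions on intervals, the number of intervals of monotonicity is uniformly bounded.
* A definable family of nonempty sets has a definable selection.
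* The set $D$ of points near which a definable $f:\mathbf R^n\to\mathbf R$ is $C^1$ is open, definable and of full measure.

In addition, a locally Lipschitz definable function takes only finitely many values at its Clarke stationary points [19]. We denote this set of values by $\Gamma$.

**Definition 2** (*Thick gradients*). The function $f$ has *thick gradients* on an open set $U$ if for every $\eta>0$ there are $p,r_0>0$ such that

$$\operatorname{vol}\{y\in B(x,r)\cap D:\ |\nabla f(y)-\nabla f(x)|<\eta\}\ge p\operatorname{vol}B(x,r)$$

for all $x\in U\cap D$ and $0<r\le r_0$. It has thick gradients *at a point* if this holds on some neighborhood of the point.

**Example 1.** Suppose that finitely many closed sets $P_i$ cover $\mathbf R^n$ and that $f$ agrees on $P_i$ with a $C^1$ function $f_i$. Suppose also that $\operatorname{vol}(P_i\cap B(x,r))\ge pr^n$ for $x\in P_i$ and small $r$, uniformly on bounded sets. Then $\nabla f=\nabla f_i$ on $P_i\cap D$, so $f$ has thick gradients at every point.

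A convex polyhedron with nonempty interior satisfies the volume condition, since it contains the convex hull of $x$ and a fixed ball. So does its image under a locally bi-Lipschitz homeomorphism of $\mathbf R^n$. This covers all continuous piecewise linear functions (always with finitely many pieces) and all three functions considered in [1].

**Definition 3** (*Gradient sampling*). Fix

$$m\ge n+1,\quad 0<\beta<\sigma<1,\quad 0<\gamma<1,\quad \epsilon_0,\nu_0>0,\quad 0<\theta_\nu\le\theta_\epsilon<1.$$

We define three versions, called W (Wolfe), R (random first trial) and S (samples only). In W and R, the starting point $x_0$ lies in $D$.

At iteration $k$, draw $m$ independent uniform points from $B(x_k,\epsilon_k)$. Let $g_k$ be the shortest vector in the convex hull of their gradients, together with $\nabla f(x_k)$ in versions W and R.

If $|g_k|\le\nu_k$, perform a *reduction*: set $x_{k+1}=x_k$, $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$ and $\nu_{k+1}=\theta_\nu\nu_k$. Otherwise leave the radius and tolerance unchanged, and use the Armijo condition

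$$f(x_k-t g_k)<f(x_k)-\beta t|g_k|^2 \tag{2}$$

as follows.

**(W)** Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ satisfying (2). Choose any $x_{k+1}\in D$ with

$$f(x_{k+1})\le f(x_k)-\beta|g_k|\max\{|x_{k+1}-x_k|,\ t_k|g_k|\}, \tag{3}$$

$$\langle\nabla f(x_{k+1}),g_k\rangle\le\sigma\langle\nabla f(x_k),g_k\rangle. \tag{4}$$

**(R)** Draw $\xi_k$ uniformly from $[0,1)$. Let $t_k$ be the largest of $\gamma^{\xi_k},\gamma^{\xi_k+1},\dots$ satisfying (2), and set $x_{k+1}=x_k-t_kg_k$. If this point is not in $D$, replace it by any point of $D$ satisfying (3) and (4).

**(S)** Let $t_k$ be the largest of $1,\gamma,\gamma^2,\dots$ that is at least $\epsilon_k/(k+1)$ and satisfies (2), or zero if there is none. Set $x_{k+1}=x_k-t_kg_k$.

All choices are measurable functions of the information available when they are made. We denote by $\mathcal F_k$ the history before the samples of iteration $k$ are drawn.

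The standard algorithm, as stated in [4], is version R with $\xi_k=0$, apart from its treatment of points outside $D$. For $\gamma=1/2$, the bracketing search of [13], applied to (2) and (4), implements version W whenever it terminates at a point of $D$. Indeed, it halves $t$ until (2) holds and never returns to a smaller step.

A point satisfying (3) and (4) always exists in versions W and R. To see this, recall that $g$ is the shortest vector of a compact convex set $C\ni g$ exactly when

$$\langle v,g\rangle\ge|g|^2\quad\text{for all }v\in C. \tag{5}$$

Hence the function

$$\varphi(t)=f(x_k-tg_k)-f(x_k)+\beta t|g_k|^2 \tag{6}$$

is negative for small $t>0$, and $t_k$ exists. If $f$ is bounded below, then $\varphi$ has a first zero after $t_k$. Lebourg's mean value theorem [17] gives an intermediate $t$ and a vector $v\in\partial^Cf(x_k-tg_k)$ with $\langle v,g_k\rangle<\beta|g_k|^2$. Suitable points of $D$ near $x_k-tg_k$ then satisfy both conditions.

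*For the rest of this section, $f$ is locally Lipschitz and definable, and $X=\{x:f(x)\le f(x_0)\}$ is bounded.* Let $L\ge1$ be a Lipschitz constant on an open ball containing $X+B(0,2\epsilon_0)$.

In every version, (3) holds at each iteration that is not a reduction. Thus $x_k\in X$, and $f(x_k)$ decreases to a limit $f_\infty$. Every version also has the following property.

**(P)** If (2) holds for all $t\in[\gamma\tau,\tau]$, where $\tau\le1$ and $\gamma\tau\ge\epsilon_k/(k+1)$, then $t_k\ge\gamma\tau$.

We begin with a bound on nearly critical values, in the spirit of Yomdin's quantitative Sard theorem for smooth maps [20].

**Lemma 1.** *Fix $C>0$. Let $\Sigma(\epsilon)$ be the set of $x\in X$ such that $\operatorname{conv}\nabla f(D\cap B(x,\epsilon))$ contains a vector of norm at most $C\epsilon$. There is a constant $K_0$ such that, for all small $\epsilon>0$,*

$$\operatorname{dist}(f(x),\Gamma)\le K_0\epsilon\quad\text{for all }x\in\Sigma(\epsilon).$$

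**Proof.** Suppose not. By Carathéodory's theorem, monotonicity and definable selection, there are definable curves $x(\epsilon)\in X$ and $y_i(\epsilon)\in D\cap B(x(\epsilon),\epsilon)$, and convex weights $\lambda_i(\epsilon)$ for $i=0,\dots,n$, such that

$$\Bigl|\sum_i\lambda_i\nabla f(y_i)\Bigr|\le C\epsilon,\qquad \frac{\operatorname{dist}(f(x(\epsilon)),\Gamma)}{\epsilon}\to\infty\quad(\epsilon\downarrow0).$$

The curve $x(\epsilon)$ converges to a Clarke stationary point $\bar x$.

A definable function that is $O(\epsilon)$ has a bounded derivative near zero. Indeed, the derivative has a limit in $[-\infty,\infty]$, and this limit is finite by the mean value theorem. Apply this observation to $f(y_i)-f(x)$ and to the coordinates of $y_i-x$ and of $\epsilon x$. It gives

$$(f\circ y_i)'-(f\circ x)'=O(1),\qquad y_i'-x'=O(1),\qquad \epsilon x'=O(1).$$

Therefore

$$(f\circ x)'=\sum_i\lambda_i\langle\nabla f(y_i),y_i'\rangle+O(1)=\Bigl\langle\sum_i\lambda_i\nabla f(y_i),x'\Bigr\rangle+O(1)=O(1).$$

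Thus $f(x(\epsilon))-f(\bar x)=O(\epsilon)$. Since $f(\bar x)\in\Gamma$, this is a contradiction. □

**Lemma 2.** *There is a deterministic constant $K$ such that, almost surely, $\epsilon_k,\nu_k\to0$, $f_\infty\in\Gamma$, and*

$$f(x_k)-f_\infty\le K\epsilon_k\quad\text{for all large }k. \tag{7}$$

**Proof.** We first show, following [2,3], that reductions never cease. Fix one of the countably many possible values $(\epsilon,\nu)$ of $(\epsilon_k,\nu_k)$, and cover $X$ by finitely many balls $B(z,\epsilon/4)$. Let $C_z$ be the closed convex hull of the gradients on $D\cap\operatorname{int}B(z,\epsilon/2)$, and let $v$ be its shortest vector.

Given $\eta>0$, some $n+1$ of those gradients have a convex combination of norm less than $|v|+\eta$. The same is true of the gradients at nearby points. Hence, whenever $x_k\in B(z,\epsilon/4)$ and $\epsilon_k=\epsilon$, the event

$$g_k\in C_z,\qquad |g_k|<|v|+\eta$$

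has conditional probability bounded away from zero. On this event, (5) gives $|g_k-v|^2\le|g_k|^2-|v|^2\le2L\eta$. So for every $u\in C_z$,

$$\langle u,g_k\rangle\ge|g_k|^2-2L\eta-L\sqrt{2L\eta}.$$

Choose $\eta$ so that the right side exceeds $\beta|g_k|^2$ whenever $|g_k|>\nu$. Then either a reduction occurs, or (2) holds for all $0<t<\epsilon/(4L)$ by the mean value theorem. In the latter case, (P) and (3) give a fixed decrease in $f$ for large $k$. Since $f$ is bounded below, the conditional Borel–Cantelli lemma shows that almost surely the radius does not remain equal to $\epsilon$ forever.

At a reduction $j$ we have $x_j\in\Sigma(\epsilon_j)$, with $C=\nu_0/\epsilon_0$. Since $\Gamma$ is finite, Lemma 1 gives $f_\infty\in\Gamma$ and $f(x_j)-f_\infty\le K_0\epsilon_j$ at all late reductions. If $j$ is the last reduction before $k$, then $f(x_k)\le f(x_j)$ and $\epsilon_k=\theta_\epsilon\epsilon_j$. This proves (7) with $K=K_0/\theta_\epsilon$. □

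We next examine $f$ at the scale of the sampling radius. Let $\mathcal B$ be the uniform closure of the family of functions

$$B\ni y\mapsto\frac{f(x+ry)-f(x)}r,\qquad x\in X,\quad 0<r\le\epsilon_0.$$

Its members are $L$-Lipschitz and vanish at zero, so $\mathcal B$ is compact.

**Lemma 3.** *There is a constant $C$ such that*

$$\int_B|\nabla\psi_1-\nabla\psi_2|\le C\sup_B|\psi_1-\psi_2|\quad\text{for all }\psi_1,\psi_2\in\mathcal B.$$

*Moreover, for each $\psi\in\mathcal B$, the functions $\psi(r\,\cdot)/r$, $0<r\le1$, belong to $\mathcal B$ and converge uniformly as $r\downarrow0$ to a positively homogeneous function.*

**Proof.** First consider members of the original definable family. On each segment in $B$, the difference $\psi_1-\psi_2$ has at most $N$ intervals of monotonicity, for a fixed $N$. Its variation there is thus at most $2N\sup|\psi_1-\psi_2|$. Variation is lower semicontinuous under pointwise limits, so this bound extends to $\mathcal B$. Integrating over segments parallel to the coordinate axes proves the first claim.

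The family, and hence its closure, is invariant under the stated rescaling. For each $y\in B$, the function $r\mapsto\psi(ry)/r$ is bounded by $L$. By the same argument as above, it has bounded variation on $(0,1]$. It therefore has a limit at zero. The common Lipschitz constant makes the convergence uniform in $y$, and the limit is positively homogeneous. □

Call $v$ an *essential gradient* of a Lipschitz function $h$ if $\{y:|\nabla h(y)-v|<\eta\}$ has positive measure for every $\eta>0$. The essential gradients form a closed set that contains $\nabla h(y)$ for almost every $y$.

The next lemma shows that a cone of descent, however narrow, can be found by the shortest vector computation.

**Lemma 4.** *Let $h:\mathbf R^n\to\mathbf R$ be Lipschitz and positively homogeneous. Let $A\subset\mathbf R^n$ be empty or a single vector. Suppose that some $e$ satisfies $h(e)<0$ and $\langle a,e\rangle<0$ for $a\in A$. Then there are essential gradients $v_1,\dots,v_m$ of $h$ such that the shortest vector $g$ of $\operatorname{conv}(A\cup\{v_1,\dots,v_m\})$ satisfies*

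$$g\ne0,\qquad h(-g)\le-|g|^2.$$

**Proof.** Put $H=\max\{h,\langle a,\cdot\rangle\}$ if $A=\{a\}$, and $H=h$ otherwise. Let $d$ minimize $H(d)+|d|^2/2$. The minimum is negative, so $d\ne0$. Minimality along the ray through $d$ gives $H(d)=-|d|^2$. Set $g=-d$. Then $h(-g)\le-|g|^2$, and the optimality condition gives

$$g\in\partial^CH(d)\subset\operatorname{conv}(A\cup\partial^Ch(d)).$$

Let $V$ consist of the limits of $\nabla h(y)$ as $y\to d$ through points at which this gradient is essential. Then $\partial^Ch(d)=\operatorname{conv}V$. Euler's identity $\langle\nabla h(y),y\rangle=h(y)$ gives $\langle v,d\rangle=h(d)$ for $v\in V$. It follows that

$$\langle v,g\rangle\ge-H(d)=|g|^2\quad\text{for all }v\in A\cup V.$$

By Carathéodory's theorem, we can choose $v_1,\dots,v_m\in V$, with repetitions if necessary, so that $g\in\operatorname{conv}(A\cup\{v_i\})$. By (5), $g$ is the shortest vector of this set. □

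We apply this lemma at points $x$ where

$$\min_{B(x,r)}f\le f(x)-cr\quad\text{for all }0<r\le\epsilon. \tag{8}$$

Condition (8) holds if all regular subgradients at points of $B(x,\epsilon)$ have norm at least $2c$. Indeed, a minimizer of $f(y)+c|y-x|^2/r$ over $B(x,r)$ must then lie on the boundary.

We also use the fact that the shortest vector of a convex hull depends continuously on its finitely many generators, and hence uniformly continuously on bounded sets.

**Lemma 5.** *Let $c>0$ and $\kappa=c^2/(4L)$. There is $\delta_1\in(0,1/4]$ such that, whenever $x\in X$ and $0<\epsilon\le\epsilon_0$ satisfy (8), some $e\in B$ has the following property.*

*Let $|x'-x|\le\delta_1\epsilon$. Let $A$ be empty, or let $A=\{a\}$ with*

$$c\le|a|\le L,\qquad\langle a,e\rangle\le\kappa. \tag{9}$$

*Let $g$ be the shortest vector in the convex hull of $A$ and the gradients at $m$ independent uniform points of $B(x',\epsilon)$. Then, with probability at least $\delta_1$, we have $|g|\ge\delta_1$ and, for some $\tau\in[\delta_1,1]$,*

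$$f(x'-tg)<f(x')-\beta t|g|^2\quad\text{for all }t\in[\gamma\tau\epsilon,\tau\epsilon]. \tag{10}$$

**Proof.** Suppose that the conclusion fails with $\delta_1=1/j$ for a pair $(z_j,r_j)$ satisfying (8), for each $j\ge4$. Put $\psi_j(y)=(f(z_j+r_jy)-f(z_j))/r_j$. Along a subsequence, $\psi_j\to\psi\in\mathcal B$. By Lemma 3,

$$\psi(y)=h(y)+o(|y|),$$

where $h$ is positively homogeneous and $L$-Lipschitz on $\mathbf R^n$. Condition (8) passes to both limits, so $h(e)\le-c$ for some $e\in B$. We show that this $e$ and a fixed $\delta_1$ work for all large $j$.

Fix $A$. If $A=\{a\}$ satisfies (9), then $e'=e-\frac{c}{2L}\frac a{|a|}$ satisfies

$$h(e')\le-c/2,\qquad\langle a,e'\rangle\le-\kappa.$$

Thus Lemma 4 applies whether or not $A$ is empty. Let $v_1,\dots,v_m$ and $\bar g$ be the vectors it provides, and put $\mu=(1-\beta)|\bar g|^2/4$. Choose $\eta>0$ so that moving each generator by less than $\eta$ yields a shortest vector $g$ with

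$$|g|\ge|\bar g|/2,\qquad h(-g)+3\mu\le-\beta|g|^2. \tag{11}$$

By Lemma 3, $\nabla\psi(r\,\cdot)\to\nabla h$ in $L^1(B)$. Since $v_i$ is essential and $\nabla h$ is constant along rays, the set $\{y\in B(0,1/2):|\nabla\psi(y)-v_i|<\eta/2\}$ has positive measure. Also $\nabla\psi_j\to\nabla\psi$ in $L^1(B)$. So the sets

$$\{y\in B(0,1/2):\ |\nabla f(z_j+r_jy)-v_i|<\eta\}$$

have measure bounded away from zero for large $j$. Consequently, if $|x'-z_j|\le r_j/2$, the sampled vector $g$ satisfies (11) with probability bounded away from zero.

Choose $0<\tau\le1/(2L)$ so that $\psi(-tg)\le th(-g)+\mu t$ whenever $0<t\le\tau$ and $|g|\le L$. Take $j$ so large that $\sup|\psi_j-\psi|<\mu\gamma\tau$. For $|y|\le\min\{1/2,\mu\gamma\tau/(2L)\}$ and $t\in[\gamma\tau,\tau]$, inequality (11) gives

$$\psi_j(y-tg)-\psi_j(y)\le\psi_j(-tg)+2L|y|<t\bigl(h(-g)+3\mu\bigr)\le-\beta t|g|^2.$$

This is (10) at $x'=z_j+r_jy$.

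The same constants work for every $a'$ satisfying (9) with $|a'-a|<\eta$. Finitely many such neighborhoods cover the compact set defined by (9). Taking the smallest constants over this cover and the case $A=\emptyset$ gives the desired contradiction. □

The next lemma shows that randomizing the first trial is a substitute for testing the Wolfe condition.

**Lemma 6.** *For each $b>0$ there is $p>0$ such that the following holds in version R. Given the history and a vector $g_k$ with $|g_k|\ge b$ and $|g_k|>\nu_k$, the probability that $t_k>\gamma$ or (4) holds is at least $p$.*

**Proof.** The functions $\varphi$ in (6) form a definable family with a common Lipschitz constant $\Lambda$ on $[0,1]$. The set $\{t\in(0,1]:\varphi(t)<0\}$ therefore has at most $N$ components, for a fixed $N$. Number them from right to left, and denote their right endpoints by $s_i$. Put

$$\omega=(\sigma-\beta)b^2,\qquad q=\frac{\omega}{\omega+\Lambda},\qquad\lambda_i=\frac{1-\gamma}2\Bigl(\frac q8\Bigr)^{N-i}.$$

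Take the first $i$ for which component $i$ contains $J=[(1-\lambda_i)s_i,s_i)$. Such an $i$ exists because the last component extends to zero. With respect to the measure $dt/t$, the earlier components have total measure at most $2\sum_{j<i}\lambda_j\le q\lambda_i/2$.

If $s_i=1$, let $G=J$, which lies in $(\gamma,1]$. Otherwise $\varphi(s_i)=0$, so $\int_J\varphi'>0$. In that case let $G=\{t\in J:\varphi'(t)>-\omega\}$, which occupies at least a fraction $q$ of $J$. In both cases $\int_Gdt/t\ge q\lambda_i$.

The random grid therefore meets $G$ and misses the earlier components with probability at least $q\lambda_1/(2\log(1/\gamma))$. Since $1-\lambda_i>\gamma$, we then have $t_k\in G$. In the first case, $t_k>\gamma$. In the second, if $x_k-t_kg_k\in D$, then

$$\langle\nabla f(x_{k+1}),g_k\rangle<\beta|g_k|^2+\omega\le\sigma|g_k|^2,$$

which implies (4) by (5). If the point is not in $D$, then (4) holds by definition. □

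Call iteration $k$ *$c$-steep* if (8) holds for $(x_k,\epsilon_k)$ and, in versions W and R, $|\nabla f(x_k)|\ge c$.

**Lemma 7.** *Let $c>0$ and let $Y$ be compact. In versions W and R, assume that $f$ has thick gradients on a neighborhood of $Y$. Then there is $\delta>0$ with the following property.*

*Suppose that $x_k\in Y$, $k\ge1/\delta$ and $\epsilon_k,\nu_k<\delta$. With conditional probability at least $\delta$ given $\mathcal F_k$, there is $j\ge k$ such that $|g_i|\ge\delta$ for $k\le i<j$, and either iteration $j$ is not $c$-steep or*

$$f(x_j)\le f(x_k)-\delta\epsilon_k.$$

**Proof.** We may assume that iteration $k$ is $c$-steep, since otherwise $j=k$ works. Write $\epsilon=\epsilon_k$, and take $\delta_1,\kappa,e$ from Lemma 5 at $(x_k,\epsilon)$. Throughout, $k$ is large and $\epsilon,\nu_k$ are small in terms of fixed constants.

Suppose that we reach an iteration $i\ge k$ with $\epsilon_i=\epsilon$ and $|x_i-x_k|\le\delta_1\epsilon$. In versions W and R, suppose also that $\nabla f(x_i)$ satisfies (9). By Lemma 5, (P) and (3), we then have, with conditional probability at least $\delta_1$,

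$$|g_i|\ge\delta_1,\qquad f(x_{i+1})\le f(x_i)-\beta\gamma\delta_1^3\epsilon. \tag{12}$$

Taking $i=k$ settles version S. It also settles W and R when $\langle\nabla f(x_k),e\rangle\le\kappa$.

In the remaining case, define

$$V=\{\nabla f(y):\ y\in D\cap B(x_k,\delta_1\epsilon),\ \langle\nabla f(y),e\rangle>\kappa\},$$

and let $v$ be the shortest vector of $\operatorname{conv}\overline V$. Then $|v|\ge\kappa$, so (5) gives

$$\langle u,v\rangle\ge\kappa^2\quad\text{for all }u\in V. \tag{13}$$

Choose $\eta\in(0,\kappa/2]$ and an integer $N$ with

$$\sigma^NL^2+\frac{2L\eta}{1-\sigma}<\kappa^2. \tag{14}$$

Call iteration $i\ge k$ *blocked* if $\epsilon_i=\epsilon$, $|x_i-x_k|\le\delta_1\epsilon$ and $\nabla f(x_i)\in V$. Write $v$ as a convex combination of $m$ vectors of $\overline V$. At a blocked iteration, $v$ is also the shortest vector in the convex hull of these vectors and $\nabla f(x_i)$.

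Each of the $m$ vectors is a limit of gradients at points $y\in B(x_k,\delta_1\epsilon)$, and $B(y,\epsilon/2)\subset B(x_i,\epsilon)$ for such points. By thickness, the sampled gradients approximate these vectors to any fixed accuracy with probability bounded below. Together with Lemma 6, this gives a constant $p>0$, independent of $k$ and of the history, such that at every blocked iteration the event

$$|g_i-v|\le\eta,\quad\text{and either } t_i>\gamma \text{ or (4) holds} \tag{15}$$

has conditional probability at least $p$. On this event $|g_i|\ge\kappa/2$, so no reduction occurs.

If (15) holds with (4), then

$$\langle\nabla f(x_{i+1}),v\rangle\le\sigma\langle\nabla f(x_i),v\rangle+2L\eta.$$

By (13) and (14), $N$ consecutive steps of this kind cannot lead to a blocked iteration. Hence, with probability at least $p^N$, one of the following occurs within $N$ steps, each having $|g_i|\ge\kappa/2$.

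1. Some step has $t_i>\gamma$. By (3), $f$ decreases by at least $\beta\gamma\kappa^2/4$.
2. An iterate leaves $B(x_k,\delta_1\epsilon)$. By summing (3), $f$ has decreased by at least $\beta\kappa\delta_1\epsilon/2$.
3. An iterate $x_i$ in that ball has $\langle\nabla f(x_i),e\rangle\le\kappa$. Then either iteration $i$ is not $c$-steep, or (9) holds and (12) follows with probability at least $\delta_1$.

The conclusion follows for a sufficiently small $\delta$. □

**Lemma 8.** *Almost surely, there is no cluster point $z$ with both of the following properties:*

*(i) for some $c>0$ and some neighborhood $U$ of $z$, all sufficiently late iterations with $x_k\in U$ are $c$-steep;*

*(ii) in versions W and R, $f$ has thick gradients at $z$.*

**Proof.** Fix a rational $c>0$, a value $\ell\in\Gamma$, an integer $k_0$, and a ball $Y=B(w,2\rho)$ with rational center and radius that satisfies the hypothesis of Lemma 7. Let $E$ be the event that $f_\infty=\ell$, that $x_k\in B(w,\rho)$ infinitely often, and that every iteration $k\ge k_0$ with $x_k\in Y$ is $c$-steep. There are countably many such events, so it suffices to prove that $\mathbf P(E)=0$.

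Take $\delta$ from Lemma 7 and an integer $M>K/\delta$. By Lemma 2, almost surely on $E$ there are infinitely many $k\ge\max\{k_0,1/\delta\}$ with

$$x_k\in B(w,\rho),\qquad\epsilon_k,\nu_k<\delta,\qquad f(x_k)-\ell\le K\epsilon_k<\beta\delta\rho. \tag{16}$$

These conditions are determined by $\mathcal F_k$.

Starting at such a time, apply Lemma 7 up to $M$ times, beginning each application at the first index $j$ provided by the preceding one. Stop early if $x_j\notin Y$ or iteration $j$ is not $c$-steep. With conditional probability at least $\delta^M$, all the applications succeed. No reduction occurs during them, since $|g_i|\ge\delta>\nu_k$. There are three possible outcomes.

* An iterate lies outside $Y$. Then (3) shows that $f$ has decreased by at least $\beta\delta\rho$, so $f_\infty<\ell$.
* An iteration in $Y$ is not $c$-steep.
* The function has decreased by at least $M\delta\epsilon_k>K\epsilon_k$, so again $f_\infty<\ell$.

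Each outcome excludes $E$. Thus $\mathbf P(E\mid\mathcal F_k)\le1-\delta^M$ whenever (16) holds. By Lévy's zero–one law, however, $\mathbf P(E\mid\mathcal F_k)\to1$ almost surely on $E$. Hence $\mathbf P(E)=0$. □

We can now prove the main theorem.

**Theorem 1.** *Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz and definable, and let $\{x:f(x)\le f(x_0)\}$ be bounded. For any parameters allowed by Definition 3, the following hold with probability one.*

*(a) In versions W and R, every cluster point at which $f$ has thick gradients is Mordukhovich stationary.*

*(b) In version S, every cluster point is Mordukhovich stationary.*

**Proof.** Suppose that $z$ is not Mordukhovich stationary. Then, for some $c>0$, all regular subgradients near $z$ have norm at least $2c$. These include the gradients at points of $D$. Since $\epsilon_k\to0$, the observation after (8) shows that all late iterations near $z$ are $c$-steep. Lemma 8 now gives both assertions. □

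A Mordukhovich stationary point of a piecewise linear function need not be a local minimizer: it may lie at the edge of a plateau. The algorithms avoid these points too.

**Theorem 2.** *Let $f$ be continuous and piecewise linear, and let $\{x:f(x)\le f(x_0)\}$ be bounded. For each version and any parameters allowed by Definition 3, there is $\varrho<1$ such that, almost surely, $x_k$ converges to a local minimizer $x_\infty$ and*

$$\limsup_{k\to\infty}|x_k-x_\infty|^{1/k}\le\varrho.$$

**Proof.** Cover $\mathbf R^n$ by finitely many convex polyhedra with nonempty interior on which $f$ is affine. There are only finitely many convex hulls of their gradients. Let $b>0$ be the smallest nonzero distance from the origin to one of these hulls. Every iteration other than a reduction has $|g_k|\ge b$. Summing (3) shows that $x_k$ converges, and that

$$|x_k-x_\infty|\le C\Delta_k,\qquad\Delta_k=f(x_k)-f_\infty,\qquad C=\frac1{\beta b}. \tag{17}$$

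Suppose that $x_\infty$ is not a local minimizer. Then there are a unit vector $e$ and $c_0>0$ such that $f(x_\infty+te)=f_\infty-c_0t$ for small $t\ge0$. Let $k$ be large and $0<r\le\epsilon_k$. We distinguish two cases.

1. If $r\ge2C\Delta_k$, then $x_\infty+re/2$ lies in $B(x_k,r)$ and has value at most $f(x_k)-c_0r/2$.
2. If $r<2C\Delta_k$, put $r'=r/(2CL)\le r$. On $B(x_k,r')$, the values of $f$ lie in $(f_\infty,f_\infty+2\Delta_k)$. For large $k$, this interval does not meet $\Gamma$. All Clarke subgradients on the ball, and hence all regular subgradients, therefore have norm at least $b$. So the ball contains a point with value at most $f(x_k)-br'/2$.

Thus (8) holds at all late iterations with a fixed $c>0$. In versions W and R we also have $|\nabla f(x_k)|\ge b$. Otherwise this gradient would vanish, and the iterates would stay forever at a point near which $f$ is constant. All late iterations are therefore $c$-steep for some $c>0$. By Example 1 and Lemma 8, this has probability zero.

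It remains to establish the rate. Let $V_k$ be the set of gradients of the polyhedra that meet $B(x_k,\epsilon_k/2)$. By the volume condition in Example 1, each of these polyhedra occupies at least a fixed fraction $p>0$ of $B(x_k,\epsilon_k)$. Call iteration $k$ *exact* if $g_k$ is the shortest vector of $\operatorname{conv}V_k$. By Carathéodory's theorem, this has conditional probability at least $p^m$. The strong law for bounded martingale differences shows that, almost surely, exact iterations have lower density at least $p^m$.

At an exact iteration that is not a reduction, (5) implies (2) for all $0<t\le\epsilon_k/(2L)$. For large $k$, (P) and (3) then give a decrease of at least $\beta\gamma b^2\epsilon_k/(2L)$. By (7), each sufficiently late radius is used in at most $M$ exact iterations, where $M$ is deterministic. Hence

$$\limsup_k\epsilon_k^{1/k}\le\theta_\epsilon^{\,p^m/M}<1.$$

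The conclusion follows from (7) and (17). □

The function $f_N$ in (1) has bounded level sets, and its only local minimizer is $x^*$ [1, Theorem 3]. Thus all three versions converge to $x^*$ almost surely, from every admissible starting point.

## 3. Limits of the results

We first show that the concern raised in [1] is justified for the standard algorithm, which backtracks from a fixed first trial.

**Example 2.** On $\mathbf R^2$, with $x=(u,w)$ and $a=(1/3,0)$, define

$$P(x)=\max\{-2u,\ \min\{u,\ 2u-|w|\}\},\qquad Q(x)=1+\tfrac12|x-a|^2,$$

$$f(x)=\max\{\min\{P(x),Q(x)\},\ |x|-10\}.$$

The function $f$ is locally Lipschitz and semialgebraic, with bounded level sets. It equals $P$ near the origin, so it has thick gradients there.

The function $P$ has no local minimizers. Points where $P\ne0$ are excluded by homogeneity. At its zeros other than the origin, $P$ is locally affine and nonconstant. The origin is excluded because $P(1,4)=-2$. Since $P$ is piecewise linear, its regular subgradients form finitely many closed sets, none of which contains zero. Hence the origin is not Mordukhovich stationary.

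Run version R with $\xi_k=0$, taking $\gamma=1/2$, $\beta\le1/2$, $\epsilon_0\le1/2$ and $\nu_0<1$, with any $m$. Suppose that $x_k=(u,0)$, where $u=4^{-j}/3$ for an integer $j\ge0$. The current gradient is $(1,0)$, and $f=P$ on the sampling ball. The only other gradients that can be sampled are $(-2,0)$ and $(2,\pm1)$.

If $(-2,0)$ is sampled, a reduction occurs. Otherwise $g_k=(1,0)$. In that case every trial $t\ge3u/2$ fails (2), and the next trial, $t=3u/4$, is accepted. Thus $x_{k+1}=(u/4,0)$. Only finitely many reductions can occur at each such point, since $(-2,0)$ cannot be sampled once the radius is small. The iterates therefore converge to the origin.

Finally, let $x_0$ be any point sufficiently close to $(-5/3,0)$, near which $f=Q$. With positive probability, all the first samples $y$ lie where $f=Q$ and satisfy $\langle y-x_0,x_0-a\rangle>0$. Then $g_0=x_0-a$, and the trial $t=1$ is accepted because $1/3<3-4\beta$. Hence $x_1=a$. So the standard algorithm converges to the origin with positive probability from an open set of starting points.

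The next example shows that thickness cannot be omitted from Theorem 1(a).

**Example 3.** Let $T(s)$ be a semialgebraic $C^1$ path of planar rotations, equal to $-I$ for $s\le1/4$ and to $I$ for $s\ge1$. Let $\phi(y)$ be the first coordinate of the diffeomorphism $y\mapsto T(|y|^2)y$. Then $|\nabla\phi|$ is bounded away from zero. On $\mathbf R\times\mathbf R^2$, define

$$F(u,y)=|u|+u^2\phi(y/u^2)\quad(u\ne0),\qquad F(0,y)=y_1,$$

and let $f=\max\{F,|\cdot|-10\}$. This function is semialgebraic, and it is locally Lipschitz because $\phi(y)-y_1$ has compact support. For each $u$, the function $F(u,\cdot)$ is $C^1$, with gradient bounded away from zero uniformly in $u$. So the origin is not Mordukhovich stationary.

Take $\nu_0<1$ and small $\epsilon_0$. Start at $(u_0,0)$, where $0<u_0\le\epsilon_0$ is not dyadic. Use version R, or version W with the bracketing search.

On the axis, the gradient is $(\operatorname{sign}u,-1,0)$. Outside the cusp $\{|y|\le u^2\}$, it is $(\operatorname{sign}u,1,0)$. Suppose that no sample has fallen in the cusp. If some sample has first coordinate of sign opposite to $u_k$, then $g_k=0$. Otherwise $g_k=(\operatorname{sign}u_k,0,0)$, and the step gives $|u_{k+1}|\le(1-\beta\gamma)|u_k|$. The iterates thus stay on the axis, with $|u_k|\le\epsilon_k/\theta_\epsilon$.

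Once $|u_k|\le\epsilon_k/2$, a sample of opposite sign has probability bounded below. Each radius is therefore used for a bounded expected number of iterations before the cusp is sampled. The cusp occupies a fraction $O(\epsilon_k^2)$ of the sampling ball, so the probability that it is ever sampled is $O(\epsilon_0^2)$. Outside this event, the iterates converge to the origin almost surely.

Lastly, the conclusion of Theorem 1(a) cannot be strengthened to exclude all directions of linear descent.

**Example 4.** Let $f(u)=u^4$ for $u\ge0$ and $f(u)=|u+1|-1$ for $u<0$. This function has thick gradients at every point. Run version R with $x_0\in(0,1/4]$ and $\epsilon_0\le1/2$. Almost surely $0<g_k\le4x_k^3$ for all $k$, so the iterates remain positive. By Theorem 1, they converge to $0$, where $-1$ is a direction of linear descent.

## 4. Conclusion

Although gradient sampling is built on the Clarke subdifferential, it is not confined to Clarke stationarity. For locally Lipschitz definable functions, and the parameters considered here, the obstacle to Mordukhovich stationarity is the gradient at the current iterate. Omitting that gradient removes the obstacle. When the gradients are thick, so does a Wolfe condition or a random first trial. Example 2 shows that some such precaution is necessary.

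These results are asymptotic. The escape probabilities in the proofs can be extremely small, which is consistent with the stagnation observed in finite precision in [1]. We have not determined whether backtracking from a fixed first trial suffices for every piecewise linear function from almost every starting point. Nor do our arguments settle the question of [1] for the BFGS method.
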